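# Worst-Case Hardness of Local Optima for Distributed Speed Selection in Data Centers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In every time slot, the COCA algorithm of Ren and He selects server speeds with a Gibbs sampler, GSD, in which one server changes its speed and the load is then redistributed optimally. GSD is known to find the optimum in the limit. We ask whether polynomial time suffices if one settles for a *local optimum*, a configuration that no single server can improve. In the original model, with M/G/1/PS delay and on-site renewable energy, we prove that this task is PLS-hard with at most three positive speeds per server, although servers interact only through total load and total power. We also construct $N$-server instances with a unique local optimum on which GSD, from a specified start, needs $2^{\Omega(N)}$ iterations at every fixed temperature. Without renewable energy, the task takes polynomial time for linear delay costs and is PLS-complete for convex delay costs with two linear pieces. The lower bounds concern exact local optima of worst-case instances. Their parameters, including the utilization cap in the first two results, have polynomially many bits.

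**Keywords**

Data center, Gibbs sampling, Load distribution, Local search, PLS, Speed selection.

## 1. INTRODUCTION

A carbon-neutral data center must trade electricity against delay hour after hour. COCA [10] reduces this long-term task to one mixed-integer problem per time slot, called **P3**, which chooses server speeds and a load distribution. Its cost and carbon guarantees assume that **P3** is solved optimally. For this purpose, Ren and He propose GSD, a distributed Gibbs sampler. Their Theorem 1 states that its limiting distribution concentrates on the optimum as a temperature parameter $\delta$ grows.

That theorem gives no running time. Ren and He remark that the worst case is exponential, and they attribute slow convergence at large $\delta$ to local optima. This suggests two improvements. One could ask only for a local optimum, or one could prove fast convergence on instances that have no spurious local optima. Both look plausible, because each server affects the others through just two numbers, its load and its power.

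In this paper, we show that both improvements fail in the worst case, the first under a standard complexity assumption and the second unconditionally. We prove that **(a)** finding a local optimum of **P3** is PLS-hard; **(b)** on an instance with a single local optimum, GSD can take exponentially many iterations at every fixed temperature; and **(c)** without renewable energy, the task is easy for linear delay costs and PLS-complete once they may have one kink. These results differ from earlier lower bounds in three respects.

• Model: Results (a) and (b) use the power, electricity and queueing formulas of [10] unchanged. The construction relies on two features of that model, speed selection and on-site renewable energy.

• Coupling: The PLS-hardness proofs that we know for single-variable moves use a growing number of edges, resources or dimensions [3, 4, 9, 12]. Ours uses two aggregate quantities in (a), and one in (c).

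• Dynamics: For a single aggregate, exponentially long improving sequences are known with adversarially chosen three-job moves [11]. Result (b) holds with high probability for the random single-server moves of GSD.

Sections 2 and 3 set up the model and the search problem. Section 4 gives the two main lower bounds, and Section 5 treats data centers without renewable energy. Sections 6 and 7 discuss earlier work and open questions. All proofs are in the appendices.

## 2. MODEL

We consider one time slot of the model in [10] and omit the time index. Table 1 collects the main symbols.

**Table 1: Main symbols.**

| Symbol | Meaning |
|---|---|
| $x_i,\ \rho_i$ | Speed and utilization of server $i$ |
| $\lambda,\ \gamma$ | Total workload and utilization cap |
| $p,\ r$ | Total power and on-site renewable supply |
| $g(\vec x)$ | Cost of speeds $\vec x$ under the best load distribution |
| $\delta$ | Temperature parameter of GSD |

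### 2.1 Data center

There are $N$ servers. Server $i$ picks a speed $x_i$ from a finite set containing $0$, and it is *on* if $x_i>0$. A server that is on receives load $\lambda_i=x_i\rho_i$ with $0\le\rho_i\le\gamma<1$, and draws power $p_{i,s}+p_{i,c}(x_i)\rho_i$. A server that is off has no load and draws no power. The loads must sum to $\lambda>0$.

### 2.2 Electricity and delay

Only power above the renewable supply is bought, so the electricity usage is $[p-r]^+$. Each server is an M/G/1/PS queue with delay cost
$$D(\rho_i)=\frac{\rho_i}{1-\rho_i}.$$
All parameters, including $\gamma$, are nonnegative rationals given in binary.

## 3. PROBLEM FORMULATION

### 3.1 Objective and local optima

Let $V$, $w$, $q$ and $\beta$ be COCA's cost-carbon parameter, electricity price, carbon deficit and delay weight. Problem **P3** minimizes over $\vec x$ the function
$$g(\vec x)=\min_{\vec\rho}\Big\{(Vw+q)\,[p-r]^+ +V\beta\sum_{i\text{ on}}D(\rho_i)\Big\},\tag{1}$$
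where $\vec\rho$ obeys the constraints of Section 2.1. A configuration $\vec x$ is *feasible* if such a $\vec\rho$ exists. It is a *local optimum* if it is feasible and no change of one server's speed gives a feasible configuration with smaller $g$.

A search problem is *PLS-hard* if every problem in the class PLS of polynomial local search problems [6] reduces to it in polynomial time. That class includes local Max-Cut [12] and pure equilibria of congestion games [3].

### 3.2 GSD

In each iteration, GSD picks a server uniformly at random and proposes a uniformly random speed from that server's set. Infeasible proposals are discarded. If the current cost is $g$ and the proposed cost is $g'$, the proposal is accepted with probability
$$\frac{1}{1+\exp(\delta/g-\delta/g')}.\tag{2}$$
We allow $\delta=\infty$, understood as a limit.

## 4. LOWER BOUNDS

We first build a cost landscape in which two registers take turns reading each other's output. We then show that **P3** can reproduce it.

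### 4.1 A two-register landscape

Let $f_0,f_1:\{0,1\}^n\to\{0,1\}^n$ be circuits of two-input NOR gates, in which every input feeds a gate and every output is the value of a gate. We compare bit strings as binary numbers. Fix an integer $m\ge0$.

**Registers.** Register $\sigma\in\{0,1\}$ consists of input bits $u^\sigma$, a variable $s\in\{0,1,2\}$ for each gate of $f_\sigma$, output bits $y^\sigma$, and *lock* bits $l_1,\dots,l_{2m}$. The *signal* of an input is its value. The signal of a gate is $1$ if $s=2$ and $0$ otherwise. Every variable other than an input *owns* one check:

• A gate with incoming signals $a,a'$ owns $s+a+a'-2=0$.

• An output whose gate has signal $a$ owns $y_j-a=0$.

• Lock $k$ owns $l_k-(k\bmod 2)=0$.

A register is *valid* if all its checks hold. It is then determined by $u^\sigma$, and $y^\sigma=f_\sigma(u^\sigma)$.

Pad the circuits with extra gates so that both registers have $L$ checks. List the gates in topological order, then the outputs, then the locks, and give their checks the weights $16^{L-1},\dots,16,1$. Let $\Gamma_\sigma$ be the weighted sum of the left-hand sides, or *residuals*, in register $\sigma$. Put
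$$M=16^{L+n},\qquad H_0=M^3,\qquad H_1=M^7,\qquad \langle y\rangle=\sum_{j=1}^n16^{L+n-j}y_j .$$
The map $y\mapsto\langle y\rangle$ is strictly increasing, with integer values in $[0,M/15)$.

**Phases.** A state consists of both registers and a phase $\sigma\in\{0,1\}$. Register $\sigma$ is *active* and the other is *passive*. Define
$$E_\sigma=H_\sigma\Gamma_\sigma+\langle u^{1-\sigma}\rangle-\langle y^\sigma\rangle+\Gamma_{1-\sigma}.\tag{3}$$
The two middle terms are the weighted residuals of the *links* $u_j^{1-\sigma}-y_j^\sigma=0$. Link $j$ is owned by $u_j^{1-\sigma}$.

A *landscape* is a function $F$ on states such that
$$\Big|F-P(E_\sigma)-\alpha_\sigma H_\sigma\Gamma_\sigma-M^2\big(\langle y^\sigma\rangle-\sigma/2\big)\Big|\le\tfrac1{10}.\tag{4}$$
Here either $P(E)=E^2$ and the constants $\alpha_\sigma$ satisfy $|\alpha_\sigma|\le H_\sigma/100$, or $P(E)=|E|$ and $\alpha_\sigma=0$. A move changes one variable or the phase.

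LEMMA 1. *The following statements hold.*

**a.** *At a local minimum of a landscape, both registers are valid, all links hold, and $f_{1-\sigma}(y^\sigma)\ge y^\sigma$. The inequality is strict if $\sigma=0$.*

**b.** *Let $v_i$, $i\in I$, be the variables of both registers. There are positive strictly increasing functions $A_i$, numbers $t_i\in(0,H_0]$, and constants $b_0,b_1$ such that*
$$E_1=\sum_iA_i(v_i)-b_1,\qquad E_0=\sum_it_iA_i(v_i)-b_0 .$$
*The outputs of register 1 have $t_i\le2/H_1$.*

PROOF. See Appendix A. ■

### 4.2 Embedding into a data center

Each variable becomes a tiny server whose speed stores its value. A large *base* server $B$ carries most of the load, and a *selector* server $S$ stores the phase.

When the selector is on, the data center runs almost exactly on its renewable supply. When it is off, the data center buys electricity. Energy therefore has different marginal prices in the two phases, and each tiny server runs at two different utilizations. Their ratio can be set separately for each server through its energy efficiency. The same speeds thus produce two differently weighted sums, as Lemma 1b requires.

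LEMMA 2. *Let $\kappa\ge1$, $b_0$, $b_1$ and $e$ be rationals, and let $I$ be a nonempty finite set. For each $i\in I$, let $t_i\in(0,\kappa/2]$ be rational, and let $A_i,C_i$ be rational functions of a two- or three-valued variable $v_i$, with $A_i$ positive and strictly increasing. In polynomial time one can construct numbers $\varepsilon,\vartheta,g_0>0$ and an instance of **P3** on the $N=|I|+2$ servers $I\cup\{B,S\}$. Server $i\in I$ has one positive speed per value of $v_i$, the servers $B$ and $S$ have one positive speed each, and:*

**a.** *A configuration is feasible if and only if $B$ is on.*

**b.** *If $B$ and all of $I$ are on, then $|g/g_0-1|\le1/10$, and $(g-g_0)/\vartheta$ is within $1/100$ of*
$$\begin{cases}\big(\sum_it_iA_i-b_0\big)^2+\frac1{4\kappa}\sum_it_iC_i&\text{if $S$ is on},\\[2pt] \big(\sum_iA_i-b_1\big)^2+\sum_iC_i+e&\text{if $S$ is off}.\end{cases}$$

**c.** *In any feasible configuration, moving a server of $I$ between positive speeds changes $1/g$ by at most $\sqrt\varepsilon$. Switching it off lowers $1/g$ by at least $N\sqrt\varepsilon$.*

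PROOF. See Appendix B. ■

### 4.3 Complexity analysis

THEOREM 1. *Finding a local optimum of **P3** is PLS-hard, even when every server has at most three positive speeds, $Vw+q=4$, and $V\beta=1$.*

PROOF. See Appendix C. ■

Theorem 1 applies to every solver, distributed or centralized. Unless all of PLS can be solved in randomized polynomial time, no polynomial-time choice of initialization, acceptance rule or temperature schedule lets GSD guarantee even a local optimum. We do not claim membership in PLS, since exact values of (1) can be irrational.

The next bound needs no complexity assumption.

THEOREM 2. *There is a constant $c>0$ such that, for infinitely many $N$, there are an instance of **P3** with $N$ servers, each with at most three positive speeds, and a feasible starting configuration, for which the following hold.*

**a.** *The instance has exactly one local optimum, which is therefore the global optimum.*

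**b.** *For every fixed $\delta\in(0,\infty]$, the probability that GSD visits this optimum within $2^{cN}$ iterations is at most $2^{-cN}$.*

PROOF. See Appendix D. ■

In this instance, strictly improving moves lead to the optimum from every feasible configuration, so there is no trap to escape. At small $\delta$, GSD cannot hold the locks in place. At large $\delta$, it runs a binary counter through all its values. There are at most $4^N$ configurations, so the exponent matches exhaustive search up to a constant factor.

**Scope.** The instances have exponentially spread speeds and a cap $\gamma$ exponentially close to $1$. The cost differences that encode the computation are exponentially small. The theorems therefore limit exact worst-case guarantees. They do not exclude fast approximation, and they are consistent with the simulations in [10].

## 5. DATA CENTERS WITHOUT RENEWABLES

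Ren and He allow $D$ to be replaced by any delay cost $d_i(\lambda_i,x_i)$ that is convex and increasing in load and decreasing in speed. When $r=0$, the total load is the only coupling between servers. The number of linear pieces in $d_i$ then separates easy from hard.

THEOREM 3. *Let $r=0$, and let every server have at most $K$ positive speeds.*

**a.** *If every $d_i(\cdot,x_i)$ is proportional to the load, a local optimum can be found in polynomial time, using at most $N^2K^2$ improving moves.*

**b.** *If every $d_i(\cdot,x_i)$ may have two linear pieces, finding a local optimum is PLS-complete, already for $K=3$ and any fixed $\gamma$.*

PROOF. See Appendix E. ■

## 6. RELATED WORK

**Complexity of local search.** PLS was introduced in [6]. Alternating between copies of a circuit is an established technique, developed by Krentel [8] and by Schäffer and Yannakakis [12], and used in [4]. Lexicographic weights are studied in [13], and packing equations into the digits of one number goes back to the subset-sum reduction [7]. We borrow all three ideas. Earlier hardness results include congestion games [3, 4] and Euclidean clustering in unbounded dimension [9]. What is new here is that two scalar aggregates, or one in Theorem 3b, enforce all the equations and let single-server moves repair them.

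The closest work on a single aggregate concerns scheduling on two machines. Rohwedder, Safari and Vredeveld [11] show that swaps converge in $O(n^4)$ steps for $n$ jobs, and that some sequences of three-job moves are exponentially long. Those bounds concern particular sequences of moves, whereas Theorems 1 and 3b concern all algorithms.

**Lower bounds for Gibbs-type samplers.** Chen et al. [2] prove exponential lower bounds for the Metropolis process and simulated annealing on independent sets. Bandeira et al. [1] exhibit entropic barriers in unimodal distributions, and long paths in unimodal landscapes appear in [5]. Theorem 2 combines an entropic barrier and a long path in one instance of **P3**, so that every fixed temperature meets one of them.

## 7. CONCLUSION

We showed that, unless PLS is tractable, the convergence theorem for GSD cannot become a polynomial-time guarantee, even if global optimality is relaxed to local optimality. At fixed temperature, exponential time can be necessary even without spurious local optima. Two cases remain open: M/G/1/PS delay with $r=0$, and M/G/1/PS delay with a constant utilization cap.

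## 8. REFERENCES

[1] A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.

[2] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.

[3] A. Fabrikant, C. Papadimitriou, and K. Talwar. The complexity of pure Nash equilibria. In *STOC*, 2004.

[4] D. Fotakis, V. Kandiros, T. Lianeas, N. Mouzakis, P. Patsilinakos, and S. Skoulakis. Node Max-Cut and computing equilibria in linear weighted congestion games. arXiv:1911.08704, 2019.

[5] J. Horn, D. E. Goldberg, and K. Deb. Long path problems. In *PPSN*, 1994.

[6] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *J. Comput. Syst. Sci.*, 37(1), 1988.

[7] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

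[8] M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM J. Comput.*, 19(4), 1990.

[9] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916, 2023.

[10] S. Ren and Y. He. COCA: Online distributed resource management for cost minimization and carbon neutrality in data centers. In *SC*, 2013.

[11] L. Rohwedder, A. Safari, and T. Vredeveld. A k-swap local search for makespan scheduling. arXiv:2401.05956, 2024.

[12] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 20(1), 1991.

[13] D. Scheder and J. Tantow. PLS-complete problems with lexicographic cost functions: Max-k-SAT and Abelian permutation orbit minimization. arXiv:2510.15712, 2025.

[14] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 42(6), 1996.

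# APPENDIX

## A. PROOF OF LEMMA 1

**Part a.** In (3), each weight is at least 16 times the next, and each residual is an integer in $[-2,2]$. The owner of an equation can always satisfy it and appears in no heavier equation.

Suppose that some equation is violated, and let $\omega$ be the weight of the heaviest one. The lighter equations contribute at most $2\omega/15$ in absolute value. Hence the values $E$ and $E'$ of $E_\sigma$ before and after the owner repairs it satisfy
$$|E|\ge\tfrac{13}{15}\omega,\qquad |E'|\le\tfrac2{15}\omega .\tag{5}$$
So $P$ falls by at least $\frac{11}{13}P(E)$, and $P(E)\ge1$ because $E$ is a nonzero integer.

If the equation is a link or a passive check, the other terms of (4) do not change. Then $F$ falls by at least $\frac{11}{13}-\frac15>0$.

If it is an active check, then $\omega\ge H_\sigma\ge M^3$, so $|\alpha_\sigma|\le|E|/80$. Since $|H_\sigma\Gamma_\sigma-E_\sigma|\le2M/15$, we have $|H_\sigma\Gamma_\sigma|\le2|E|$ before the repair and $|H_\sigma\Gamma_\sigma|\le|E|$ after it. The term $M^2\langle y^\sigma\rangle$ changes by less than $M^3/15\le P(E)/13$. Thus $F$ falls by at least $(\frac{11}{13}-\frac3{80}-\frac1{13})P(E)-\frac15>0$.

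All equations therefore hold at a local minimum, and $y^{1-\sigma}=f_{1-\sigma}(y^\sigma)$. Changing the phase raises $P$ by at most $M^2/225$, since both registers are valid. If $y^{1-\sigma}<y^\sigma$, or if $y^{1-\sigma}=y^\sigma$ and $\sigma=0$, it also lowers the last term of (4) by at least $M^2/2$. That would lower $F$, which proves part a.

**Part b.** Each $E_\sigma$ is a constant plus a sum of functions of single variables. A gate whose check has weight $\omega$ contributes $\omega s+\omega'\mathbf 1[s=2]$ to its $\Gamma$, with $|\omega'|\le2\omega/15$. This is strictly increasing in $s$. Every bit has a positive integer coefficient in its $\Gamma$.

Gates and locks enter $E_0$ and $E_1$ only through $\Gamma$. They have $t_i=H_0$ in register 0 and $t_i=1/H_1$ in register 1.

Consider an input or output bit of register $\sigma$ with coefficient $a$ in $\Gamma_\sigma$ and link weight $a'\le M/16$. Its coefficients in $(E_\sigma,E_{1-\sigma})$ are $(H_\sigma a,\ a+a')$ for an input and $(H_\sigma a-a',\ a)$ for an output. These are positive, and their ratios obey the stated bounds. Finally, adding constants makes each $A_i$ positive. ■

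## B. PROOF OF LEMMA 2

Let $\Lambda\ge2$ bound $|I|$, $\kappa$, $|b_0|$, $|b_1|$, $|e|$ and all $A_i$, $|C_i|$ and $1/t_i$. In this proof, $O(\cdot)$ hides a fixed polynomial in $\Lambda$. We take $\varepsilon=\Lambda^{-c'}$ for a large absolute integer $c'$, so all numbers have polynomial length.

**Construction.** Set $Vw+q=4$ and $V\beta=1$. Write $\sigma=0$ when $S$ is on and $\sigma=1$ when it is off, and let $\mu_\sigma=4^\sigma$. For $i\in I$ put
$$\tau_i=\frac{t_i}\kappa,\qquad\eta_i=\frac{2-\tau_i}{2-2\tau_i}\in(1,\tfrac32].$$
Then put
$$\Omega=\sum_{i\in I}\eta_i,\qquad\eta_B=W=(8\kappa^2-1)\Omega,\qquad\gamma=1-\frac1{8W},\qquad\vartheta=8W^3\varepsilon^2 .$$
For $i\in I\cup\{B\}$, let $k_i=\eta_i^2$ and $\rho_{i,\sigma}=1-1/(2^\sigma\eta_i)$. These satisfy $D'(\rho_{i,\sigma})=\mu_\sigma k_i$. For $i\in I$ they also satisfy $\rho_{i,0}/\rho_{i,1}=\tau_i$. For the selector, let $k_S=65W^2$ and $\rho_{S,0}=\gamma$.

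The speeds and the workload are
$$x_i=\frac{\varepsilon A_i(v_i)}{\rho_{i,1}},\qquad x_B=1,\qquad \gamma x_S=\frac1{2W}+\varepsilon\Big(b_1-\frac{b_0}\kappa\Big),\qquad\lambda=\rho_{B,1}+\varepsilon b_1 .$$
The computing powers are $p_{i,c}=\theta x_i-k_i$ for $i\in\{B,S\}$, and
$$p_{i,c}=\theta x_i-k_i+\frac{\vartheta C_i(v_i)}{4\rho_{i,1}}\qquad(i\in I),$$
where $\theta$ is chosen below.

Let $\Delta_\sigma=\sum D(\rho_{i,\sigma})$ and $J_\sigma=\sum k_i\rho_{i,\sigma}$, both summed over $I\cup\{B\}$. Then $\Delta_1-\Delta_0=W+\Omega$ and $J_1-J_0=(W+\Omega)/2$. Define
$$g_0=\Delta_0+D(\gamma),\qquad X_0=0,\qquad X_1=\frac{g_0+\vartheta e-\Delta_1}4 .$$
Since $D(\gamma)=8W-1$ and $W\ge7\Omega$, we have $W\le X_1\le2W$. Set
$$r=\theta\lambda-J_1-X_1,\qquad p_{S,s}=k_S\gamma-(J_1-J_0)-X_1>0,$$
and let all other static powers be zero. Choose $\theta$ so large that $r>0$ and all computing powers are positive and increasing in speed. The total load is $\lambda$, so $\theta$ cancels from $X:=p-r$.

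**Part a.** Without $B$, the capacity is at most $1/(2W)+O(\varepsilon)<\lambda$. With $B$, any utilizations in $[0,\gamma]$ for the other servers leave
$$\rho_{B,0}-O(\varepsilon)\le\rho_B\le\rho_{B,1}+O(\varepsilon),$$
so $\rho_B\in[1/2,\gamma]$. We may therefore eliminate $\rho_B$ and minimize over a box. In particular, $1\le g=O(1)$.

**Part b.** For every server that is on, write $z_i=\rho_i-\rho_{i,\sigma}$, and take $z_S=0$ if $S$ is off. Put
$$Y_1=\sum_IA_i-b_1,\qquad Y_0=\frac1\kappa\Big(\sum_It_iA_i-b_0\Big),\qquad\bar C=\sum_I\frac{C_i\rho_i}{4\rho_{i,1}} .$$
Load and power balance give
$$z_B=-\varepsilon Y_\sigma-x_Sz_S-\sum_Ix_iz_i,\qquad X=X_\sigma-\sum_{i\text{ on}}k_iz_i+\vartheta\bar C.\tag{6}$$
Let $\psi_i=D(\rho_i)-D(\rho_{i,\sigma})-\mu_\sigma k_iz_i$. For $i\in I\cup\{B\}$, direct calculation gives
$$\psi_i=\frac{(2^\sigma\eta_i)^3z_i^2}{1-2^\sigma\eta_iz_i}\ge z_i^2 .$$
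For the selector, $z_S\le0$ and $D'(\gamma)=64W^2$, so convexity gives $\psi_S\ge W^2|z_S|$. By (6), the objective in (1) equals
$$g_0+\sigma\vartheta e+\mu_\sigma\vartheta\bar C+\big(4[X]^+-\mu_\sigma X\big)+\sum_{i\text{ on}}\psi_i.\tag{7}$$
The bracket is nonnegative, and it is at least $|X|$ when $\sigma=0$.

*Upper bound.* For $\sigma=1$, take $z_i=0$ on $I$. Then $X>0$, so the bracket vanishes, and $\sum\psi_i=\vartheta Y_1^2+O(\varepsilon^3)$.

For $\sigma=0$, take $z_S=0$ and $z_i=\zeta/\eta_i$ on $I$. By (6), $X$ is affine in $\zeta$ and vanishes at some $\zeta=W^2\varepsilon Y_0/\Omega+O(\varepsilon^2)$. This point is feasible because $\rho_{i,0}\ge\tau_i/2$. At this point,
$$\sum\psi_i=\varepsilon^2Y_0^2\Big(W^3+\frac{W^4}\Omega\Big)+O(\varepsilon^3)=\vartheta(\kappa Y_0)^2+O(\varepsilon^3).$$

*Lower bound.* The upper bound shows that, at a minimizer, the bracket and every $\psi_i$ are $O(\varepsilon^2)$. Hence all $z_i=O(\varepsilon)$ and $z_S=O(\varepsilon^2)$, and (6) gives $z_B=-\varepsilon Y_\sigma+O(\varepsilon^2)$.

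For $\sigma=1$, this yields $\psi_B=\vartheta Y_1^2+O(\varepsilon^3)$.

For $\sigma=0$, it yields $\psi_B=W^3\varepsilon^2Y_0^2+O(\varepsilon^3)$. Also $X=O(\varepsilon^2)$, so $\sum_I\eta_i^2z_i=W^2\varepsilon Y_0+O(\varepsilon^2)$. By Cauchy–Schwarz,
$$\sum_I\psi_i=\sum_I\eta_i^3z_i^2+O(\varepsilon^3)\ge\frac{W^4\varepsilon^2Y_0^2}\Omega-O(\varepsilon^3).$$
The two bounds therefore agree up to $O(\varepsilon^3)$.

At all the points considered, $\mu_\sigma\bar C$ is within $O(\varepsilon)$ of $\sum C_i$ for $\sigma=1$, and of $\sum\tau_iC_i/4$ for $\sigma=0$. Substituting in (7) and dividing by $\vartheta$ proves part b.

**Part c.** Setting $\varepsilon=0$, and hence $\vartheta=0$, changes the objective by $O(\varepsilon)$ uniformly on the box. For fixed $\sigma$, the resulting minimum $g^\circ(T)$ depends only on the set $T\subseteq I$ of servers that are on. A change between positive speeds thus changes $g$ by $O(\varepsilon)$.

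By the minimax theorem,
$$g^\circ(T)=\max_{0\le\mu\le4}\mathcal L_T(\mu),\qquad \mathcal L_T(\mu)=\min_{\vec\rho}\Big(\mu X+\sum_{i\text{ on}} D(\rho_i)\Big).$$
At $\varepsilon=0$ the servers of $I$ carry no load, so
$$\mathcal L_T(\mu)=\mathcal L_I(\mu)+\sum_{i\in I\setminus T}G(\mu k_i),\qquad G(a)=\max_{0\le\rho\le\gamma}\big(a\rho-D(\rho)\big).$$
Identity (7) shows that $\mathcal L_I(\mu_\sigma)=g_0=g^\circ(I)$. The concave function $\mathcal L_I$ is thus maximized at $\mu_\sigma\ge1$ and is nondecreasing on $[0,1]$. Since $G$ is nondecreasing, every $\mathcal L_T$ has a maximizer in $[1,4]$. Evaluating $\mathcal L_{T\setminus\{i\}}$ there gives
$$g^\circ(T\setminus\{i\})-g^\circ(T)\ge G(k_i)=(\eta_i-1)^2\ge\tau_i^2/4 .$$
Together with $1\le g=O(1)$ and the choice of $\varepsilon$, this proves part c. ■

## C. PROOF OF THEOREM 1

**Embedding the landscape.** Take any $f_0,f_1,m$ and the data of Lemma 1b. Apply Lemma 2 with $\kappa=2H_0$ and with $b_0+M^2/2$ in place of $b_0$. Let $C_i=0$ on register 0. On register 1, let $C_i=4\kappa M^2A_i$, and for the output $y^1_j$ add the extra term $(4\kappa+1)M^2\,16^{L+n-j}y_j^1$.

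Up to constants, register 1 contributes $H_1\Gamma_1-\langle y^1\rangle$ to $\sum A_i$, and $\langle u^1\rangle+\Gamma_1$ to $\sum t_iA_i$. Up to a constant, the expression in Lemma 2b for $\sigma=1$ is therefore
$$E_1^2+4\kappa M^2H_1\Gamma_1+M^2\langle y^1\rangle .$$
For $\sigma=0$, up to a constant, it is
$$\Big(E_0-\frac{M^2}2\Big)^2+M^2\big(\langle u^1\rangle+\Gamma_1\big)+\chi .$$
Here $\chi$ comes from the extra terms, and $0\le\chi\le(2/H_1)\cdot2M^2\cdot M/15<1/100$. By (3), this expression equals a constant plus
$$E_0^2-M^2H_0\Gamma_0+M^2\langle y^0\rangle+\chi .$$

Choose $e$ so that the constant for $\sigma=1$ is $M^2/2$ below the constant for $\sigma=0$. Call a configuration *full* if $B$ and all of $I$ are on. On full configurations,
$$g=\text{const}+\vartheta F,\tag{8}$$
where $F$ is a landscape with $P(E)=E^2$, $\alpha_0=-M^2$ and $\alpha_1=8M^5$. By Lemma 2a and 2c, every local optimum of **P3** is full. It is therefore a local minimum of $F$.

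**Reduction.** Take an instance of any PLS problem, written as minimization with nonnegative integer costs. Read a string $u$ as a cost field followed by a solution field $s$, and let $f(u)=(\mathrm{cost}(s'),s')$. Here $s'$ is the standard initial solution if $s$ is not a solution. Otherwise, $s'$ is a better neighbor of $s$ if one exists, and $s'=s$ if none does. A polynomial-size circuit for $f$ can be built in polynomial time.

Use $f_0=f_1=f$ and $m=0$. By Lemma 1a, a local optimum contains a string $y$ in the image of $f$ with $f(y)\ge y$. Such a string has the form $(\mathrm{cost}(s),s)$. If $s$ had a better neighbor, then $f(y)<y$. Hence $s$ solves the PLS instance. ■

## D. PROOF OF THEOREM 2

We use the following result of Spielman [14]. There is a constant $c_0>0$ such that, for infinitely many $n$, a circuit of size $O(n)$ maps $n$-bit strings to codewords with pairwise Hamming distance at least $c_0n$.

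Let $f_0(u)=u-1\bmod2^n$, $f_1(u)=u$ and $m=n$. Add to both circuits gates that compute the codeword of $u$, with a separate gate for each codeword bit. Distinct valid contents of a register then differ in at least $c_0n$ variables. Build the instance of Appendix C. It has $N=\Theta(n)$ and $L\ge3n$.

**Part a.** By Lemma 1a, a local optimum has $\sigma=1$, because $f_1(y)>y$ is impossible. It has $y^1=0$, because $f_0(y)\ge y$ only for $y=0$. Validity and the links determine all other variables. A global optimum exists and is a local optimum, so part a follows.

**Starting configuration.** Start in the full configuration with $\sigma=0$ and register 0 valid with $u^0=0$, so that $y^0=2^n-1$. In register 1, let $u^1=y^0$, let all gates and outputs be correct, and let all locks be wrong.

**A drift bound.** Let $Z$ count the lock servers of both registers that are wrong or off. It starts at $2n$, changes by at most one per iteration, and is $0$ at the optimum.

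Call a configuration *restless* if there is a parity with the following property: for every correct passive lock of that parity, a proposal of its wrong value is accepted with probability at least $1/4$.

Put $z=\lfloor n/96\rfloor$ and $\pi=n/(24N)=\Omega(1)$. In a restless configuration with $Z\le z$, at least $n/2$ such locks exist, and each wrong value is proposed with probability $1/(3N)$. So $Z$ rises with probability at least $\pi$, and it falls with probability at most $Z/N\le\pi/4$. If instead $Z>z$, the next value $Z'$ is at least $z$. In both cases,
$$\mathbb E\,2^{-Z'}\le(1-\pi/4)\,2^{-Z}+2^{-z}.$$
Iterating, for any times $s$ and $s+t$, and conditionally on the history up to time $s$,
$$\Pr\big[\text{restless at }s,\dots,s+t-1,\text{ and }Z_{s+t}=0\big]\le(1-\pi/4)^t\,2^{-Z_s}+\frac4\pi2^{-z}.\tag{9}$$

In a full configuration, flipping a correct passive lock of weight $\omega\le16^{2n-1}$ changes $E_\sigma$ by $+\omega$ for one parity and by $-\omega$ for the other. For the parity that opposes the sign of $E_\sigma$, (4) gives
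$$\Delta F\le\omega^2-2\omega|E_\sigma|+\tfrac15.\tag{10}$$
Let $\hat\delta=\delta\vartheta/g_0^2$. By (8) and Lemma 2b, for a move between full configurations, the exponent in (2) is $\hat\delta\,\Delta F$ times a factor in $[1/2,2]$.

Fix a horizon $T=2^{c_1n}$, where $c_1>0$ is a small constant. We show in three cases that the optimum is reached by time $T$ with probability at most $T^2\,2^{-\Omega(n)}$, with an implied constant independent of $c_1$ and $\delta$.

**Case 1: $\delta\le\varepsilon^{-1/2}$.** By Lemma 2c, the exponent in (2) is at most $1$ for every lock flip. Every feasible configuration is therefore restless. Apply (9) with $s=0$ and sum over $t\le T$.

In the other two cases, $\delta>\varepsilon^{-1/2}$. By Lemma 2c, except with probability $Te^{-N}$, no server of $I$ is switched off by time $T$. We restrict attention to such runs, in which all configurations are full.

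**Case 2: $\delta>\varepsilon^{-1/2}$ and $\hat\delta\le16^{-4n}$.** By (10), the flips of one parity have $\Delta F\le16^{4n}/2$, so their exponent in (2) is at most $1$. Every full configuration is restless, and (9) applies as before.

**Case 3: $\delta>\varepsilon^{-1/2}$ and $\hat\delta>16^{-4n}$.** Call a move *steep* if it raises $F$ by at least $16^{2L}/2$. Since $L\ge3n$, a steep proposal is accepted with probability at most $\exp(-16^{2n}/4)$. We may therefore also assume that no steep move occurs by time $T$. Three facts follow.

(i) *The active register is always valid, and it does not change while it is active.* States with a valid active register have $F\le M^3$. By (5) and the bounds in Appendix A, all other states have $F\ge\frac{39}{40}E_\sigma^2-M^2\ge M^6/2$. Moreover, changing any one variable of a valid register invalidates it.

(ii) *Once all links hold, they hold until the phase changes.* While they hold, $|E_\sigma|\le\frac2{15}16^L$. Breaking one gives $|E_\sigma|\ge\frac{13}{15}16^L$, which is a steep move.

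(iii) *Every phase change lowers the value $\langle y^\sigma\rangle-\sigma/2$ of the active register.* By (i), both registers are valid at a phase change. The value changes by at least $1/2$. An increase would raise $F$ by at least $M^2/2-M^2/225-1/5$, which is steep.

Call a phase change *regular* if all links hold just before it. By (iii), a regular change lowers the active output by at most one. If all changes are regular, reaching the output $0$ takes at least $2^n-1>T$ iterations.

It remains to bound the probability of an irregular change. By (ii), the first phase change is regular. Suppose that a later phase begins at time $s$, and that the state at time $s+t$ is followed by an irregular change that ends this phase.

At time $s$ the passive register is valid, and by (iii) its value exceeds that of the active register. At time $s+t$ it is again valid, but its value is below that of the active register. Its content has changed, so $t\ge c_0n$. Also $Z_{s+t}=0$.

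By (ii), some link is violated at all times $s,\dots,s+t$. At these times $|E_\sigma|$ exceeds every lock weight, so (10) gives $\Delta F<0$. These configurations are therefore restless. By (9), each pair $(s,t)$ has probability $2^{-\Omega(n)}$, and there are at most $T^2$ pairs.

Taking $c_1$ small and using $N=\Theta(n)$ proves part b. ■

## E. PROOF OF THEOREM 3

**Part a.** A server at speed $x>0$ costs $s_i+c_i(x)\lambda_i$, where $s_i\ge0$ does not depend on $x$. To *normalize* a feasible configuration, fill the servers in increasing order of $c_i$ and switch off those that receive no load. This does not raise $g$. Let $\nu$ be the largest $c_i$ among the servers still on.

Start with all servers at top speed. Alternate normalization with any improving move until no such move exists. Define $h_i(0)=0$, and $h_i(x)=s_i-\gamma x\,[\nu-c_i(x)]^+$ for $x>0$. Every feasible $\vec x$ satisfies
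$$g(\vec x)\ge\nu\lambda+\sum_ih_i(x_i),$$
with equality at the current normalized configuration. An improving move thus strictly lowers the moving server's $h_i$.

A speed with $c_i(x)>\nu$ has $h_i(x)=s_i$, the largest possible value, so no improving move selects it. Hence $\nu$ never increases, and it takes at most $NK$ values. While $\nu$ stays fixed, normalization only switches off servers with $c_i=\nu$, which does not raise their $h_i$. Each server therefore moves at most $K$ times for each value of $\nu$.

**Part b.** Greedy filling computes $g$ exactly, and its values have a common denominator of polynomial length. The problem is therefore in PLS.

For hardness, take $f_0=f_1=f$ and $m=0$ as in Appendix C. Use Lemma 1b to write $E_\sigma=\sum_iA_i^\sigma(v_i)-b_\sigma$ with every $A^\sigma_i$ strictly increasing. Also write $M^2\langle y^\sigma\rangle=\sum_iU_i^\sigma(v_i)$. Let $Vw+q=V\beta=1$, and let $\varepsilon$ be small, with $O(\cdot)$ hiding a polynomial in the magnitudes of these data.

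For value $v$, server $i\in I$ has a two-piece cost that starts at $0$. Its knee and its capacity are as follows.

| | Load | Cost at this load |
|---|---|---|
| Knee | $1+\varepsilon A_i^0(v)$ | $\frac12+\varepsilon\big(2A_i^0(v)+U_i^0(v)\big)$ |
| Capacity | $2+\varepsilon A_i^1(v)$ | $\frac92+\varepsilon\big(6A_i^1(v)+U_i^1(v)\big)$ |

Its slopes are $\frac12+O(\varepsilon)$ and $4+O(\varepsilon)$.

Add two single-speed servers with knee $1$ and capacity $2$, one with slopes $(\frac12,5)$ and one with slopes $(\frac12,7)$. Add a single-speed selector with slopes $(1,3)$, knee $\ell=|I|+1+\varepsilon(b_1-b_0)$ and capacity $\ell+1$. Only the selector has static power, denoted by $p_S$. Let $\lambda=2|I|+3+\varepsilon b_1$.

These costs fit the model. Let the speed be the capacity divided by $\gamma$, and take $v=0$ for the single-speed servers. Count as delay the term $(3-v)\lambda_i/10$ together with the extra slope beyond the knee. Count the remaining linear part as computing power. Then delay increases with load and decreases with speed, while computing power is positive and increases with speed.

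The pieces with slope below $1$ have total length less than $\lambda$. Some load therefore always has marginal cost at least $1$, and switching on any server other than the selector lowers $g$. At a local optimum, all those servers are on.

If the selector is off, the servers of $I$ run at capacity, and the two added servers together carry $3-\varepsilon E_1$. Their joint cost is $6-6\varepsilon E_1+\varepsilon|E_1|$, so
$$g=\tfrac92|I|+6+\varepsilon\big(6b_1+|E_1|+M^2\langle y^1\rangle\big).$$
If the selector is on, all other servers run at their knees, and the selector carries $\ell-\varepsilon E_0$. Its cost is $p_S+\ell-2\varepsilon E_0+\varepsilon|E_0|$, so
$$g=\tfrac12|I|+1+p_S+\ell+\varepsilon\big(2b_0+|E_0|+M^2\langle y^0\rangle\big).$$
A suitable $p_S=3|I|+4+O(\varepsilon)$ makes $g$ a constant plus $\varepsilon F$, where $F$ is a landscape with $P(E)=|E|$. Lemma 1a and the reduction in Appendix C complete the proof. ■
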